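# Single-Peaked Kemeny Elections Are Easy with Nonpeak Plateaus of Length Two and Hard with Length Three

Claude

*Autonomous unpublished manuscript*

## Abstract

An existentially single-peaked weak order may be indifferent between neighboring candidates below its peak, and such nonpeak plateaus can create majority cycles. We ask how long these plateaus can be before the computational benefit of single-peakedness is lost. For the Kemeny rule with a tie-free consensus, the answer is two. If every nonpeak plateau has at most two candidates, then some Kemeny ranking is a separable permutation of the axis and the winner problem is in P. If three candidates are allowed, the winner problem is $\Theta_2^p$-complete. In contrast, the Slater winner problem is in P for every fixed bound on the length. An axis that meets the bound can be found in polynomial time when the bound is fixed, and deciding whether one exists is NP-complete when the bound is part of the input. Our methods also apply to total orders with a given axis. The Kemeny winner problem is in P if each vote is within one swap of being single-peaked, and is $\Theta_2^p$-complete for two swaps.

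## 1 Introduction

The Kemeny rule selects the rankings that agree with the voters on as many pairwise comparisons as possible. Its winner problem is NP-hard [1] and in fact $\Theta_2^p$-complete [15], and finding a Kemeny ranking is NP-hard even for three voters [19]. For single-peaked total orders the problem is easy, because the strict majority relation is transitive and one can simply follow it [2, 5].

When votes contain ties, single-peakedness has several meanings. Black's single-plateaued preferences [2] allow neighbors on the axis to be tied only at the top of a vote. Lackner's existential model [16], which we call ∃-single-peaked, allows them to be tied anywhere. Fitzsimmons [12] showed that both models can be recognized in polynomial time (see also [14]), and identified the substructure that separates them, the *nonpeak plateau*. That paper also points out, using an example of Fishburn [11], that ∃-single-peaked profiles can have majority cycles. Like Lackner, it asks which computational benefits survive in the existential model.

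The two models treat nonpeak plateaus as all or nothing. But a voter who cannot tell two neighboring candidates apart is much closer to single-peaked than one who is indifferent over half of the axis. We therefore bound the *length* of the nonpeak plateaus. We call an ∃-single-peaked profile *$k$-flat* if each of them has at most $k$ candidates. The case $k=1$ is single-plateauedness, and unbounded $k$ is the existential model.

Transitivity fails already for $k=2$, where a majority cycle can pass through all of the candidates. Our main result is that Kemeny elections, with a total order as the consensus, are nevertheless easy in this case. The axis can always be cut in two so that some Kemeny ranking puts one side entirely ahead of the other, and the same holds recursively on each side. This is best possible, since for $k=3$ the winner problem is as hard as for unrestricted votes. The hardness depends on the sizes of the majorities: we show that the Slater rule, which uses only their directions, is easy for every fixed $k$. We also show that $k$-flat consistency is in P for every fixed $k$. When $k$ is part of the input it is NP-complete, although both extreme values of $k$ give easy problems.

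The closest earlier algorithm is due to Cornaz, Galand, and Spanjaard [7], who solve Kemeny elections of bounded single-peaked width. There the majority cycles are confined to small clusters of candidates, which is not so for 2-flat profiles. Kemeny elections remain hard for preferences that are single-peaked on a circle [20] or on a tree (see [8]). Zwicker [25] found a threshold in the *number* of indifference classes of otherwise unrestricted votes, with two being easy and three hard. In the existential model several multiwinner rules are easy [18], while weighted manipulation can be harder than for single-peaked total orders (see [13]). Our arguments also give a threshold for Kemeny elections under the per-vote swap distance to single-peakedness, which was introduced by Faliszewski, Hemaspaandra, and Hemaspaandra [10] and studied further by Erdélyi, Lackner, and Pfandler [9].

Section 2 gives the definitions. Section 3 contains the results, and Section 4 lists some open questions.

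## 2 Preliminaries

Let $C$ be a set of $m$ candidates. A *vote* is a weak order $\succsim$ on $C$, with strict part $\succ$ and indifference $\sim$. Its most preferred candidates form its *top class*, and its other indifference classes are its *lower classes*. A *profile* $V$ is a list of $n$ votes, and a *ranking* is a total order on $C$.

An *axis* is a left-to-right ordering of $C$. When an axis is fixed, we identify the candidates with consecutive integers, usually $1,\dots,m$, and write $[a,b]=\{a,\dots,b\}$.

### 2.1 Single-Peakedness with Short Plateaus

**Definition 1** [16]. A profile is *∃-single-peaked* with respect to an axis if the ties in each vote can be broken to give a total order that is single-peaked with respect to that axis.

Equivalently, each vote weakly increases and then weakly decreases along the axis. Another equivalent condition is that, in each vote, every set $\{x : x\succsim c\}$ is an interval of the axis [12].

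**Definition 2.** A *nonpeak plateau of length $\ell$* in a vote consists of $\ell$ candidates that are consecutive on the axis and belong to the same lower class. For $k\ge1$, a profile is *$k$-flat* with respect to an axis if it is ∃-single-peaked with respect to that axis and no vote has a nonpeak plateau of length greater than $k$.

A $k$-flat vote may have any number of plateaus, and its top class may have any size. An ∃-single-peaked profile whose lower classes have at most $k$ members is automatically $k$-flat. The *$k$-flat consistency* problem is the following.

**Given:** A set of candidates $C$ and a profile $V$ of weak orders.

**Question:** Is $V$ $k$-flat with respect to some axis?

### 2.2 Kemeny and Slater Elections

The *margin* $M(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. All matrices in this paper are antisymmetric, so we specify only one of $M(a,b)$ and $M(b,a)$.

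The *$M$-score* of a ranking is the sum of $M(a,b)$ over all pairs in which $a$ is ranked before $b$. A *Kemeny ranking* is a ranking of maximum score for the margin matrix. This is the same as minimizing the number of pairwise disagreements with the votes. Any fixed penalty for the pairs that a voter ties adds the same amount to every ranking.

The *majority graph* has an arc $a\to b$ whenever $M(a,b)>0$. A *Slater ranking* is a ranking that contradicts as few of these arcs as possible. The *Kemeny winner* and *Slater winner* problems are the following.

**Given:** A set of candidates $C$, a profile $V$, and a candidate $c\in C$.

**Question:** Is $c$ first in some Kemeny (respectively, Slater) ranking?

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many NP queries. Both winner problems belong to it, since the optimal value can be found by binary search.

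**Example 3.** Fishburn's profile [11, 12] has one vote $(2\succ1\succ3)$, two votes $(3\succ2\succ1)$, and two votes $(1\succ2\sim3)$. It is 2-flat with respect to $1<2<3$. Its margins are $M(1,2)=M(2,3)=-1$ and $M(1,3)=1$, so its majority graph is a cycle.

### 2.3 PQ-Trees

A *PQ-tree* is a rooted ordered tree with leaf set $C$ whose inner nodes are labeled P or Q. The children of a P-node may be permuted arbitrarily, and the children of a Q-node may be reversed. The leaf orders obtainable in this way are the *frontiers* of the tree. We identify a node with the set of leaves below it.

**Theorem 4** [3, 12]. *Given a profile of weak orders, one can decide in polynomial time whether it is ∃-single-peaked with respect to some axis. If it is, one can compute in polynomial time a PQ-tree whose frontiers are exactly those axes.*

## 3 Results

We first describe the margins of $k$-flat profiles. We then use this description for Kemeny elections with $k=2$, for Kemeny elections with $k\ge3$, and for Slater elections. These arguments work with a fixed axis. The last subsection, which is independent of the others, shows how to find one.

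### 3.1 Majority Margins

**Definition 5.** For a given $k$, a pair $(a,b)$ with $a<b$ is *far* if $b-a\ge k$ and *near* otherwise. A matrix $M$ is *$k$-monotone* if $M(a,b)\le M(a',b')$ for all far pairs $(a,b)$ and $(a',b')$ with $a\le a'$ and $b\le b'$.

The entries of near pairs are unrestricted. Deleting a candidate preserves $k$-monotonicity, since a pair that is far after the deletion was far before it.

**Lemma 6.** *Let $M$ be a $k$-monotone integer matrix with entries in $[-\beta,\beta]$.*

1. *There is a 1-monotone integer matrix $G$ with entries in $[-\beta,\beta]$ that agrees with $M$ on all pairs $(a,b)$ with $b-a\ge k$.*
2. *For each $t$, the following rule defines a single-peaked total order $v_t$: for $a<b$, let $a\succ b$ if $G(a,b)\ge t$, and let $b\succ a$ otherwise.*

**Proof.** For $a<b$, let $G(a,b)$ be the largest value of $M(a',b')$ over the far pairs with $a'\le a$ and $b'\le b$, or $-\beta$ if there is no such pair. This matrix has the properties in part 1.

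For $a<b<c$ we have $G(a,b)\le G(a,c)\le G(b,c)$. So $v_t$ restricted to these candidates is one of $c\succ b\succ a$, $\;b\succ c\succ a$, $\;b\succ a\succ c$, and $a\succ b\succ c$. Each is transitive and none has $b$ last, which proves part 2. ∎

The next construction turns a matrix into a profile. Its second step uses McGarvey's idea [17] of pairing votes that almost cancel.

**Construction 7.** Let $M$, $\beta$, and $G$ be as in Lemma 6. Start with the votes $v_t$ for $t=-\beta+1,\dots,\beta$. For $a<b$, exactly $\beta+G(a,b)$ of them prefer $a$ to $b$, so their margin matrix is $2G$.

For an interval $[a,b]$ of at most $k$ candidates, take the vote $(1\succ\dots\succ m)$ together with the vote obtained from $(m\succ\dots\succ1)$ by tying $[a,b]$. Their margin matrix $J_{a,b}$ is 1 on the pairs $x<y$ inside $[a,b]$ and 0 on all other pairs $x<y$. Reversing both votes gives $-J_{a,b}$. With the convention that $J_{a,b}=0$ for $b\le a$, the matrix
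$$J_{a,b}-J_{a+1,b}-J_{a,b-1}+J_{a+1,b-1}$$
is 1 on $(a,b)$ and 0 on all other pairs $x<y$. For each near pair $(a,b)$, add votes that realize $2(M(a,b)-G(a,b))$ times this matrix.

For single-peaked total orders, descriptions of the pairwise data by monotonicity conditions are known [22, 23]. The following theorem extends them to $k$-flat profiles.

**Theorem 8.** *The margin matrix of a $k$-flat profile is $k$-monotone. Conversely, if $M$ is a $k$-monotone integer matrix with entries in $[-\beta,\beta]$, then $2M$ is the margin matrix of a $k$-flat profile that can be computed in time polynomial in $m$ and $\beta$. Each vote of this profile has at most one class of tied candidates, of size at most $k$.*

**Proof.** The converse is Construction 7. For the first claim it suffices to consider a single vote, with margins $s(a,b)\in\{-1,0,1\}$.

Let $(a,b)$ be far with $b<m$. If $b\succsim b+1$, then $s(a,b)\le s(a,b+1)$ by transitivity. Otherwise $b+1\succ b$, so the vote weakly increases along $[1,b]$ and $b$ is not in the top class. Then $a\sim b$ would give a nonpeak plateau of length $b-a+1>k$. So $s(a,b)=-1$, and again $s(a,b)\le s(a,b+1)$.

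Symmetrically, $s(a-1,b)\le s(a,b)$ when $(a,b)$ is far and $a>1$. In Definition 5 we can pass from $(a,b)$ to $(a,b')$ and then to $(a',b')$ by such steps, and all pairs on the way are far. ∎

### 3.2 Kemeny Elections with Plateaus of Length Two

**Definition 9.** A ranking of an interval $[i,j]$ *has a cut* if, for some $i\le z<j$, it ranks one of $[i,z]$ and $[z+1,j]$ entirely before the other. It is *separable* if $i=j$, or if it has a cut such that the rankings of both parts are separable.

These are the separable permutations of Bose, Buss, and Lubiw [4].

A 2-monotone matrix differs from a 1-monotone matrix only on neighboring pairs. Our plan is to fix the order of each neighboring pair, after which the entries of these pairs no longer matter. Call two rankings *similar* if they order each pair $(a,a+1)$ in the same way.

In the next two lemmas, $g$ is a real matrix that is *strictly monotone*. This means that $g(a,b)$, for $a<b$, is strictly increasing in each of $a$ and $b$. A ranking is *stable* if no similar ranking has a larger $g$-score.

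The first lemma shows that certain groups of candidates stay together. Its averaging step is related to Conitzer's argument [6] for sets of candidates that behave alike toward all other candidates. Here the members of a group do not behave alike, and monotonicity takes the place of that assumption.

**Lemma 10.** *Let $\pi$ be stable and let $X$ be a set of candidates that are consecutive in $\pi$. Let $c$ be a candidate such that*

- *$g(x,y)>0$ whenever $c\le x<y$, and*
- *if $c-1$ and $c$ both belong to $X$, then $\pi$ ranks $c$ before $c-1$.*

*Partition $Y=X\cap[c,m]$ into* runs*, that is, maximal intervals $[i,j]\subseteq Y$ that $\pi$ ranks in the relative order $j,j-1,\dots,i$. Then each run is consecutive in $\pi$, and $\pi$ ranks the runs from left to right.*

**Proof.** Let $z_1,\dots,z_r$ be the members of $X\setminus Y$ in the order of $\pi$. They all lie to the left of $c$. We say that $y\in Y$ is in *slot* $t\in\{0,\dots,r\}$ if exactly $t$ of the $z_i$ are ranked before it, and we write $\tau(y)$ for its slot in $\pi$. Put
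$$f(y,t)=\sum_{i\le t}g(z_i,y).$$
When $y$ is in slot $t$, the pairs $\{y,z_i\}$ contribute $2f(y,t)-f(y,r)$ to the score. By strict monotonicity,
$$f(y,t')-f(y,t)<f(y',t')-f(y',t)\qquad\text{for } y<y' \text{ and } t<t'. \tag{1}$$

For a run $B$, let $F(B,t)$ be the average of $f(y,t)$ over $y\in B$. If $c\in B$ and $c-1\in X$, call a slot *allowed* for $B$ if it comes before $c-1$. In all other cases every slot is allowed. Only the leftmost run can be restricted. Moreover, $\tau(y)$ is allowed for $B$ whenever $y\in B$, because in the restricted case $c$ is the last member of $B$ in $\pi$ and precedes $c-1$.

Let $t_B$ be an allowed slot that maximizes $F(B,\cdot)$. If $B$ lies to the left of $B'$, then $t_B\le t_{B'}$. Indeed, if $t_{B'}<t_B$, then both slots are allowed for both runs, and (1) gives the contradiction
$$0\le F(B,t_B)-F(B,t_{B'})<F(B',t_B)-F(B',t_{B'})\le0 .$$

We can therefore define a ranking $\pi'$ by rearranging $X$ as follows. Keep the order of the $z_i$ and the order within each run, put each run $B$ into slot $t_B$, and rank the runs from left to right.

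The ranking $\pi'$ is similar to $\pi$. If $y$ and $y+1$ lie in different runs, then $y$ precedes $y+1$ in $\pi$ by the maximality of runs, and it also does so in $\pi'$. The pair $(c-1,c)$ keeps its order because we use allowed slots. No other neighboring pair is affected.

We now compare scores. Only two kinds of pairs can change order.

First, a pair $x<y$ from different runs contributes $g(x,y)>0$ in $\pi'$. So the total contribution of these pairs does not decrease, and it increases unless $\pi$ already ranks $x$ before $y$ for all such pairs.

Second, consider the pairs between a run $B$ and $X\setminus Y$. For $y<y'$ in $B$ we have $\tau(y')\le\tau(y)$, so (1) gives
$$f(y,\tau(y))+f(y',\tau(y'))\le f(y,\tau(y'))+f(y',\tau(y)),$$
with strict inequality if the slots differ. Summing over all $(y,y')\in B\times B$ and dividing by $2|B|$ yields
$$\sum_{y\in B}f(y,\tau(y))\le\sum_{y\in B}F(B,\tau(y))\le|B|\,F(B,t_B)=\sum_{y\in B}f(y,t_B).$$
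So the contribution of these pairs does not decrease, and it increases unless $\tau$ is constant on $B$.

Since $\pi$ is stable, there is no increase. Hence $\pi$ ranks the runs from left to right and each run occupies a single slot, so each run is consecutive. ∎

Reflecting the axis preserves strict monotonicity, so Lemma 10 has a mirror image. It applies to $Y=X\cap[1,c]$, provided that $g(x,y)<0$ for $x<y\le c$, and that $c$ precedes $c+1$ if both are in $X$. In the mirror image each run is ranked internally from left to right, and the runs are ranked from right to left.

**Lemma 11.** *Every stable ranking is separable.*

**Proof.** If a stable ranking has a cut, then the ranking of each part is stable for the restriction of $g$ to that part. By induction it suffices to show that every stable ranking $\pi$ of $m\ge2$ candidates has a cut.

The numbers $g(a,a+1)$ are strictly increasing. So there is a $p\in[1,m-1]$ such that $g(a,a+1)<0$ for $a<p$ and $g(a,a+1)>0$ for $a>p$. Let $L=[1,p]$ and $R=[p+1,m]$. By monotonicity, $g(x,y)<0$ for $x<y$ in $L$, and $g(x,y)>0$ for $x<y$ in $R$. After reflecting the axis if necessary, we may assume that $\pi$ ranks $p$ before $p+1$.

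Apply the mirror image of Lemma 10 with $X=C$ and $Y=L$. The first run of $L$ in $\pi$ is consecutive and ends with $p$. Thus $\pi$ ranks a possibly empty set $S\subseteq R$ first, then this run, and then the remaining set $T$. Note that $p+1\in T$. There are three cases.

*Case 1: The last candidate of $\pi$ is in $L$.* The run of $L$ that contains 1 is consecutive and follows all other runs of $L$. So it forms the end of $\pi$, which gives a cut.

*Case 2: The last candidate of $\pi$ is in $R$, and $m\in T$.* Since $p\notin T$, we can apply Lemma 10 with $X=T$ and $c=p+1$. The run of $T\cap R$ that contains $m$ is consecutive and follows the rest of $T\cap R$. So it forms the end of $\pi$, which gives a cut.

*Case 3: $m\in S$.* Let $c=\min S$. Then $c\ge p+2$ and $c-1\in T$, so $c$ precedes $c-1$. Apply Lemma 10 with $X=C$ and this $c$. The run of $[c,m]$ that contains $m$ is consecutive and does not contain $p$. Since $m$ precedes $p$, the whole run precedes $p$. It is the last run of $[c,m]$, so all of $[c,m]$ precedes $p$. Hence $S=[c,m]$, which gives a cut. ∎

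**Theorem 12.** *For every 2-monotone integer matrix $M$, some ranking of maximum $M$-score is separable. In particular, a profile that is 2-flat with respect to an axis has a Kemeny ranking that is separable with respect to that axis.*

**Proof.** Let $\Pi$ be the set of rankings similar to some fixed ranking of maximum $M$-score, and let $G$ be as in Lemma 6. Since $M-G$ vanishes except on neighboring pairs, the $M$-score and the $G$-score differ by a constant on $\Pi$.

For $a<b$, put $g(a,b)=G(a,b)+\varepsilon(a+b)$ with $\varepsilon>0$. This matrix is strictly monotone. Let $\pi$ maximize the $g$-score on $\Pi$. Then $\pi$ is stable, and so it is separable by Lemma 11. For sufficiently small $\varepsilon$ it also maximizes the $G$-score on $\Pi$, and therefore it has maximum $M$-score. The second claim follows from Theorem 8. ∎

**Example 13.** Extend the margins of Example 3 to $m\ge3$ candidates by setting $M(a,a+1)=-1$ and $M(a,b)=1$ for $b\ge a+2$. By Theorem 8, $2M$ comes from a 2-flat profile. Its majority graph contains the cycle $m\to m-1\to\dots\to1\to m$.

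For $m=4$, the only arc common to the cycles on $\{1,2,3\}$ and $\{2,3,4\}$ is $3\to2$. The ranking $(2\succ1\succ4\succ3)$ contradicts only this arc, so it is the unique Kemeny ranking. It is separable but not single-peaked.

The best separable ranking can be found by dynamic programming over intervals. Tromble and Eisner [24] use this as a local search step for general linear ordering problems. By Theorem 12, a single step is exact in our setting.

**Corollary 14.** *Given a profile and an axis for which it is 2-flat, a Kemeny ranking can be found with $O(nm^2+m^3)$ arithmetic operations. The Kemeny winner problem for 2-flat profiles is in P, whether or not the axis is given.*

**Proof.** The best score of a separable ranking of $[i,j]$ satisfies $\mathrm{opt}(i,i)=0$ and
$$\mathrm{opt}(i,j)=\max_{i\le z<j}\left(\mathrm{opt}(i,z)+\mathrm{opt}(z+1,j)+\Bigl|\sum_{a=i}^{z}\sum_{b=z+1}^{j}M(a,b)\Bigr|\right).$$
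Computing $M$ takes $O(nm^2)$ operations. With two-dimensional prefix sums, each double sum takes a constant number of operations.

The best score of a ranking that starts with $c$ is $\sum_{b\ne c}M(c,b)$ plus the best score on $C\setminus\{c\}$. The matrix on $C\setminus\{c\}$ is again 2-monotone, so we can test whether $c$ is a winner. If no axis is given, we find one using Theorem 20 below. ∎

### 3.3 Kemeny Elections with Plateaus of Length Three

We reduce from Vertex Cover Member, which Hemaspaandra, Spakowski, and Vogel [15] proved to be $\Theta_2^p$-complete.

**Given:** A graph $H$ with vertex set $[1,r]$.

**Question:** Does some minimum vertex cover of $H$ contain vertex 1?

Equivalently, we ask whether some maximum independent set omits vertex 1.

In the construction, the far pairs favor ranking the axis from left to right, while a chain of heavy near pairs forces many candidates into the opposite order. Each vertex has two candidates that either both join this chain or both escape it. Two vertices that both join pay a cost, and a small part of that cost records whether they are adjacent.

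**Construction 15.** The candidates are $0,\dots,8r$. Write $a_i=4i$ for $0\le i\le2r$. For $1\le i\le 2r$, write $x_i=4i-3$, $b_i=4i-2$, and $y_i=4i-1$. The axis is thus
$$a_0<x_1<b_1<y_1<a_1<x_2<b_2<y_2<a_2<\dots<a_{2r}.$$
The indices $r+1,\dots,2r$ serve as padding. Let $K=25r^2$, and define a matrix $M$ as follows.

*Far pairs.* For $v-u\ge3$, let
$$M(u,v)=2K+8+2(u+v)+2\delta(u,v).$$
Here $\delta(u,v)=1$ if $(u,v)=(x_i,y_j)$ for an edge $\{i,j\}$ of $H$ with $i<j$, and $\delta(u,v)=0$ otherwise.

*Choice pairs.* Let $\lambda_i$ be the sum of $M(x_i,v)$ over the far pairs $(x_i,v)$ in which $v$ is not one of the $y_j$, plus the sum of $M(u,y_i)$ over the far pairs $(u,y_i)$ in which $u$ is not one of the $x_j$. Let $\chi_i=1$ for $i\le r$ and $\chi_i=0$ otherwise. Set
$$M(y_i,x_i)=\lambda_i+K(2r-1)+8(r-1)i+\chi_i .$$

*Heavy pairs.* Let $W$ be one more than the sum of the positive entries defined so far. For $1\le i\le 2r$, set
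$$M(a_i,b_i)=M(b_i,a_{i-1})=M(a_i,y_i)=M(x_i,a_{i-1})=W .$$

All remaining pairs have margin 0.

The choice pairs and heavy pairs have distance at most two. On far pairs, increasing $u+v$ raises the term $2(u+v)$ by at least 2, and the term $2\delta$ can fall by at most 2. So $M$ is 3-monotone, and its entries are polynomial in $r$.

Define the *cost* of a ranking as the sum of the positive entries $M(u,v)$ for which it ranks $v$ before $u$. Maximizing the score is the same as minimizing the cost.

For $Z\subseteq[1,2r]$, call $x_i$ *early* and $y_i$ *late* if $i\notin Z$. Let $\pi_Z$ rank first the early candidates from left to right, then all candidates that are neither early nor late from right to left, and finally the late candidates from left to right. For a ranking $\pi$, let $Z(\pi)$ be the set of indices $i$ for which $y_i$ precedes $x_i$.

**Lemma 16.**

1. *If $\pi$ has minimum cost, then so does $\pi_{Z(\pi)}$.*
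2. *The ranking $\pi_Z$ has minimum cost if and only if $|Z|=r$ and $Z\cap[1,r]$ is a maximum independent set of $H$.*

**Proof.** For $u<v$, the ranking $\pi_Z$ puts $v$ before $u$ exactly when $u$ is not early and $v$ is not late. So it contradicts no heavy pair, and its cost is less than $W$. It contradicts the $i$th choice pair exactly when $i\notin Z$.

Let $\pi$ have minimum cost, and let $Z=Z(\pi)$. Then $\pi$ contradicts no heavy pair, so it ranks $a_{2r},\dots,a_0$ in this order. For $i\in Z$ it ranks $a_i,y_i,x_i,a_{i-1}$ in this order.

Consider a far pair $(u,v)$ in which $u$ is not early and $v$ is not late. Let $a_i$ be the leftmost $a$-candidate with $a_i\ge u$, and let $a_j$ be the rightmost one with $a_j\le v$. Since $[u,v]$ has at least four members, $i\le j$. In $\pi$, the candidate $v$ equals or precedes $a_j$, which equals or precedes $a_i$, which equals or precedes $u$. So $\pi$ contradicts every far pair that $\pi_Z$ contradicts. The two rankings contradict the same choice pairs, and part 1 follows.

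By part 1, it remains to minimize the cost of $\pi_Z$ over $Z$. The pair $(x_i,y_j)$ is a far pair exactly when $i<j$. So, up to a constant that does not depend on $Z$, the cost of $\pi_Z$ is
$$\sum_{i\in Z}\bigl(\lambda_i-M(y_i,x_i)\bigr)+\sum_{i,j\in Z,\ i<j}M(x_i,y_j).$$

Let $s=|Z|$, $\sigma=\sum_{i\in Z}i$, and $I=Z\cap[1,r]$. Let $e(I)$ be the number of edges of $H$ inside $I$. The first sum equals $-K(2r-1)s-8(r-1)\sigma-|I|$. Since $M(x_i,y_j)=2K+8(i+j)+2\delta(x_i,y_j)$, the second sum equals $Ks(s-1)+8(s-1)\sigma+2e(I)$. Up to another constant, the cost is therefore
$$\Bigl(K(s-r)^2+8(s-r)\sigma\Bigr)+\Bigl(2e(I)-|I|\Bigr).$$

We have $0\le 8\sigma\le8r(2r+1)<K$. So the first bracket is nonnegative, and it is zero exactly when $s=r$.

Let $\alpha$ be the size of a maximum independent set. Removing one endpoint of each edge inside $I$ shows that $|I|-e(I)\le\alpha$. So the second bracket is at least $e(I)-\alpha$, and it equals $-\alpha$ exactly when $I$ is a maximum independent set.

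Every $I\subseteq[1,r]$ can be padded to size $r$ with indices greater than $r$. Hence both brackets can be minimized at once, which proves part 2. ∎

**Theorem 17.** *For every $k\ge3$, the Kemeny winner problem for $k$-flat profiles is $\Theta_2^p$-complete. This holds even if the axis is given and each vote has at most one class of tied candidates, of size at most three.*

**Proof.** Apply Theorem 8 with $k=3$ to the matrix of Construction 15, and ask whether $x_1$ is a winner.

If a maximum independent set omits vertex 1, pad it to a set $Z$ of size $r$. By Lemma 16, $\pi_Z$ is a Kemeny ranking, and it starts with $x_1$. Conversely, if a Kemeny ranking $\pi$ starts with $x_1$, then $1\notin Z(\pi)$. By Lemma 16, $Z(\pi)\cap[1,r]$ is a maximum independent set. ∎

Both sides of this threshold were proved for matrices, so they carry over to nearly single-peaked total orders. A *swap* exchanges two consecutively ranked candidates in a vote [9, 10].

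**Corollary 18.** *Consider profiles of total orders, given together with an axis, in which each vote is at most $s$ swaps away from being single-peaked with respect to that axis. The Kemeny winner problem for such profiles is in P for $s\le1$ and is $\Theta_2^p$-complete for every $s\ge2$.*

**Proof.** Suppose that $x$ and $y$ are ranked consecutively in a single-peaked total order and are not neighbors on the axis. Then the candidates ranked above them form a nonempty interval, which $x$ and $y$ extend on opposite sides. So swapping them preserves single-peakedness. Any other swap changes only the margin of a neighboring pair. Hence for $s\le1$ the margin matrix is 2-monotone, and the algorithm of Corollary 14 applies.

For $s\ge2$ we replace the second step of Construction 7 for $k=3$. Take the vote $(m\succ\dots\succ1)$ together with the vote obtained from $(1\succ\dots\succ m)$ by moving $a$ down one or two places. In the first case this changes the margin of $(a,a+1)$ by $-2$. In the second case it changes the margins of both $(a,a+1)$ and $(a,a+2)$ by $-2$. No other margin changes, and reversing both votes gives the opposite changes. So we can adjust each near pair independently by any even amount, and the proof of Theorem 17 applies. ∎

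### 3.4 Slater Elections

For $k\ge m-1$ every matrix is $k$-monotone. By Theorem 8, ∃-single-peakedness alone therefore places no restriction on the majority graph. Any fixed bound on the plateaus, however, makes Slater elections easy.

**Theorem 19.** *For every fixed $k$, the Slater winner problem for $k$-flat profiles is in P, whether or not the axis is given.*

**Proof.** By Theorem 20 below, we may assume that the axis is given. Let $D$ be the majority graph. A *feedback arc set* is a set of arcs whose deletion makes $D$ acyclic, and $\mathrm{fas}(D)$ is the minimum size of such a set. A candidate $c$ is a winner exactly when its indegree plus $\mathrm{fas}(D-c)$ equals $\mathrm{fas}(D)$. So it suffices to compute $\mathrm{fas}(D)$ whenever the margins are $k$-monotone.

Let $c_1,\dots,c_m$ be the order $v_0$ of Lemma 6, and let $S_i=\{c_1,\dots,c_i\}$. Each $S_i$ is an interval of the axis, and every arc on a far pair points forward in this order. So every arc that enters $S_i$ is on a near pair, and there are at most $q=k(k-1)$ such arcs. Call their heads the *ports* of $S_i$.

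An arc *crosses* $S_i$ if exactly one of its endpoints is in $S_i$. A minimum feedback arc set has at most $q$ arcs that cross $S_i$. Otherwise we could replace them by all arcs entering $S_i$ and obtain a smaller feedback arc set.

A *partial solution at stage $i$* is a set $F$ of arcs, each with an endpoint in $S_i$, such that $D-F$ has no cycle inside $S_i$ and each of $S_1,\dots,S_i$ is crossed by at most $q$ arcs of $F$. For $h\in S_i$, let $N(h)$ be the set of vertices outside $S_i$ that can be reached from $h$ by a path in $D-F$ whose other vertices lie in $S_i$. The *signature* of $F$ consists of its arcs that cross $S_i$ and the sets $N(h)$ for all ports $h$.

There are only polynomially many signatures. Let $R$ be the set of vertices reachable from $h$ in $D-F$ without leaving $S_i$. The set $N(h)$ consists of the out-neighbors of $R$ in $D$ that lie outside $S_i$, with at most $q$ omissions. By $k$-monotonicity, the out-neighbors of $R$ at distance at least $k$ to the right of $S_i$ form a final segment of the axis. Those at distance at least $k$ to the left form an initial segment. So $N(h)$ is described by two endpoints and at most $q+2(k-1)$ exceptions, and there are at most $q$ ports.

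To pass to stage $i+1$, let $c=c_{i+1}$. We choose at most $q$ arcs between $c$ and $C\setminus S_{i+1}$ to add to $F$, and we check that at most $q$ arcs of $F$ cross $S_{i+1}$. The deleted arcs between $c$ and $S_i$ are already recorded in the signature. Let $P$ be the set of $h\in S_i$ for which $c\to h$ is an undeleted arc. All of these vertices are ports of $S_i$.

There is a cycle inside $S_{i+1}$ exactly when $c\in N(h)$ for some $h\in P$, and in that case we discard the choice. Otherwise the new sets $N'$ are as follows.

- $N'(c)$ consists of the out-neighbors of $c$ in $D-F$ outside $S_{i+1}$, together with $\bigcup_{h\in P}N(h)$.
- For a port $h$ of $S_i$, we have $N'(h)=N(h)$ if $c\notin N(h)$, and $N'(h)=(N(h)\setminus\{c\})\cup N'(c)$ if $c\in N(h)$.

Every port of $S_{i+1}$ is either $c$ or a port of $S_i$. So the validity of the choice and the new signature depend only on the old signature and the choice. Starting with the empty set at stage 0, we keep one smallest partial solution for each signature that arises.

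Every minimum feedback arc set restricts to a partial solution at each stage, and every partial solution at stage $m$ is a feedback arc set. So this computes $\mathrm{fas}(D)$. ∎

### 3.5 Consistency

The PQ-tree of Theorem 4 represents all axes for which a profile is ∃-single-peaked. We search among them for one with short plateaus.

**Theorem 20.** *For every fixed $k$, $k$-flat consistency is in P, and a suitable axis can be found in polynomial time if one exists.*

**Proof.** In an ∃-single-peaked vote each lower class occupies at most two intervals. So we reject if some lower class has more than $2k$ members, and we also reject if the profile is not ∃-single-peaked. Otherwise we compute the PQ-tree of Theorem 4.

Let $N$ be a P-node with more than $2k+1$ children. We show that the order of its children is irrelevant.

First, suppose that a set $I$ is an interval of every frontier, meets $N$, and does not contain $N$. We claim that $I$ lies inside one child of $N$. If $I$ had a member outside $N$, then reversing the whole subtree of $N$ would disconnect $I$. So $I\subseteq N$. Suppose that $I$ meets at least two children. Then we can find three distinct children such that two meet $I$ and the third is not contained in $I$. Placing the third between the other two disconnects $I$, which proves the claim.

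Now let $T$ be a lower class that meets $N$, and let $U$ be the set of candidates ranked above $T$ in the same vote. Both $U$ and $U\cup T$ are intervals of every frontier. Since $U$ does not contain $N$, it meets at most one child of $N$. If $U\cup T$ contained $N$, we would thus have $|T|>2k$. So by the claim $T$ lies inside one child. Hence permuting the children of $N$ changes no nonpeak plateau, and we may fix their order arbitrarily.

After this step each node has at most $(2k+1)!$ possible orders of its children. Call a sequence of candidates *good* if no $k+1$ consecutive entries belong to one lower class of a vote. Its *boundary* consists of its first $k$ and last $k$ entries, or of the whole sequence if it is shorter than $k$. There are $m^{O(k)}$ boundaries. The boundaries of two good sequences determine whether their concatenation is good, and they determine its boundary.

Working up from the leaves, we compute for each node all boundaries of good arrangements of its leaves, with one witness for each. At an inner node we try each permitted order of the children and concatenate them one at a time. We accept if the root has a good arrangement. ∎

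Finally, we show that $k$ must be fixed in Theorem 20 unless P = NP. We reduce from Positive 2-in-4-SAT, which is NP-complete by Schaefer's theorem [21].

**Given:** Clauses $1,\dots,r$, each a list of four variables that need not be distinct.

**Question:** Can the variables be given values in $\{-1,1\}$ so that each clause sums to zero?

**Construction 21.** We first build a table of nonnegative *weights* with $\ell=4r$ columns. For each two successive rows we also partition the columns into intervals, called *blocks*.

- Row 2 has one cell for each occurrence of a variable, grouped by variable. An occurrence in clause $j$ has weight $j$. The groups are the blocks for rows 1 and 2.
- In row 1, the first cell of each block holds the total weight of that block in row 2. The other cells have weight 0.
- After row 2, each new row is obtained by exchanging two neighboring weights that are in strictly decreasing order, until the row is sorted. The two exchanged columns form one block, and every other column is a block by itself.
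- The sorted row is followed by a final row of zeros. The blocks for these two rows are the $r$ groups of four equal weights.

Number the cells $1,\dots,T$ row by row, and let $d_t$ be the weight of cell $t$. A cell is a *start* if it begins a block in the upper of two successive rows, or if it begins the final row.

Let $\Delta=1+\max_t d_t$ and $k=\ell\Delta$. The candidates are a center $o$ together with disjoint sets $P_t$ and $Q_t$, of sizes $\Delta+d_t$ and $\Delta-d_t$, for each cell $t$. Put $B_t=P_t\cup Q_t$ and $U_t=\{o\}\cup B_1\cup\dots\cup B_t$. We write votes by listing their indifference classes. For each cell $t$ there are two votes
$$U_{t-1}\cup P_t\succ Q_t\succ B_{t+1}\succ\dots\succ B_T,$$
$$U_{t-1}\cup Q_t\succ P_t\succ B_{t+1}\succ\dots\succ B_T,$$
and for each start $s$ there is one vote
$$U_{s-1}\succ B_s\cup\dots\cup B_{s+\ell-1}\succ B_{s+\ell}\succ\dots\succ B_T .$$

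**Theorem 22.** *When $k$ is part of the input, $k$-flat consistency is NP-complete.*

**Proof.** An axis can be checked in polynomial time, so the problem is in NP. The table has $O(r^2)$ rows and its weights are $O(r^2)$, so Construction 21 takes polynomial time.

A *signing* chooses $\sigma_t\in\{d_t,-d_t\}$ for each cell. Call it *balanced* if any two successive rows have the same sum on each of their blocks. This condition has the following meaning.

- For rows 1 and 2, all occurrences of a variable have the same sign, namely the sign of its cell in row 1.
- For a sorting step, each weight keeps its sign as it moves. This is because the four numbers $\pm d\pm d'$ are distinct when $d$ and $d'$ are distinct and positive.
- For the last two rows, the four signs in each clause sum to zero.

So a balanced signing exists exactly when the clauses can be satisfied.

For a start $s$, put $w(s)=\sigma_s+\dots+\sigma_{s+\ell-1}$. If $s<s'$ are successive starts, then the cells $s,\dots,s'-1$ form one block, and
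$$w(s')-w(s)=\sum_{t=s}^{s'-1}(\sigma_{t+\ell}-\sigma_t).$$
At the last start, $w$ is zero. Hence a signing is balanced exactly when $w(s)=0$ for every start $s$.

Suppose that the profile is ∃-single-peaked with respect to an axis. Then $U_{t-1}\cup P_t$ and $U_{t-1}\cup Q_t$ are intersecting intervals, and neither contains the other. So $P_t$ and $Q_t$ adjoin $U_{t-1}$ on opposite sides. Conversely, every choice of sides for the cells gives an axis for which the profile is ∃-single-peaked. Associate with such an axis the signing that has $\sigma_t=d_t$ if $P_t$ is on the left and $\sigma_t=-d_t$ otherwise. Every signing arises in this way.

In the vote for a start $s$, the second class forms two nonpeak plateaus, of lengths $k+w(s)$ and $k-w(s)$. Every other lower class in the profile has at most $2\Delta\le k$ members. So the profile is $k$-flat with respect to the axis exactly when the associated signing is balanced. ∎

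## 4 Conclusions and Future Work

The length of the nonpeak plateaus interpolates between single-plateaued and ∃-single-peaked preferences, and the benefits of single-peakedness disappear at different points along the way. Transitivity of the majority relation is lost at length two. Kemeny elections become hard at length three. Slater elections and consistency remain easy for every fixed length.

Our Kemeny results require the consensus to be a total order. Kemeny's original rule also allows ties in the consensus. Its score is then not determined by the margins, and we do not know whether length two remains easy. The algorithms in Theorems 19 and 20 have exponents that grow with $k$, and it is natural to look for fixed-parameter algorithms. Finally, Construction 15 needs large margins and hence many voters, which leaves open the complexity of Kemeny elections for 3-flat profiles with a fixed number of voters.
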